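\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bop}{\mathcal{B}}
\newcommand{\Jsys}{\mathfrak{J}}
\newcommand{\Eop}[1]{\mathcal{E}_{#1}}
\newcommand{\Vop}[1]{\mathcal{V}_{#1}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\SatE}{\textnormal{\textsc{SatE}}}
\newcommand{\tp}{^{\mathsf{T}}}

\begin{document}

\title{Checking Long-Run Moments of Markov Jump Linear Systems
via the Cayley--Hamilton Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Checking Long-Run Moments of MJLSs}
\institute{}
\maketitle

\begin{abstract}
A Markov jump linear system (MJLS) that is unstable as a whole can still have
well-behaved moments from some of its initial states. Becker and Hermanns
recently gave an algorithm for finding the states whose Ces\`aro-averaged first
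moment converges into a given polytope. We give a short proof of its
correctness for all real MJLSs. Two details of the printed pseudocode have to
be amended for this, as we show by example: eigenvector coefficients must be
complex, and Jordan blocks of the same eigenvalue must share their divergence
symbols. The proof deletes factors from the Cayley--Hamilton recurrence until
what remains says that a filtered moment sequence is constant. It needs neither
a closed form for matrix powers nor a comparison of divergent terms, and it
yields a single formula for the satisfaction set, free of eigenvectors. Second
moments follow by substitution.
\end{abstract}

\section{Introduction}\label{sec:intro}

Markov jump linear systems (MJLSs) describe processes whose linear dynamics
change at random, with a finite Markov chain selecting the matrix applied in
each step~\cite{costa}. Their classical stability notions speak about all
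initial states at once. To reason about individual states, Becker and
Hermanns~\cite{bh} add to probabilistic computation tree logic a proposition
$\Eop{\Pi}$, which holds where the time average of the expected state converges
to a point of the polytope~$\Pi$. Their main result, Theorem~5, states that a
procedure \SatE{} computes the satisfaction set of $\Eop{\Pi}$.

The argument in~\cite{bh} separates a stable, a diagonalizable and a
non-diagonalizable case. It expands the powers of the first-moment operator
and takes limits entry by entry. As the limits of some entries do not exist,
one must also know that divergent terms of different kinds never cancel. This
is the delicate step, and it is asserted there without proof.

We avoid the expansion altogether. By the Cayley--Hamilton theorem, the first
moments satisfy a linear recurrence. If their averages converge, they grow
sublinearly, and this lets us delete factors of the recurrence one at a time.
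Each deletion involves a single root $\lambda$ and only the sequences
$\lambda^k$ and $k\lambda^{k-1}$, so cancellation between terms never comes up.
The outcome is a polynomial $g$, the same for all initial states, with the
following property: the averages converge to $\ell$ exactly if $g$, used as a
linear filter, turns the moment sequence into the constant~$\ell$. This
describes the satisfaction set by one formula (Theorem~\ref{thm:formula}).
Polynomial interpolation then shows that \SatE{} evaluates this formula
(Theorem~\ref{thm:sate}). The Jordan form appears only in that last step,
because the procedure is written in terms of it.

The results hold for every real MJLS and every target set. We prove them for
\SatE{} with complex eigenvector coefficients and with divergence symbols
indexed by eigenvalue instead of by Jordan block. Without either amendment,
the procedure can return a wrong set.

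Section~\ref{sec:background} fixes the setting. Section~\ref{sec:mc} introduces
the filter, derives the satisfaction set, relates it to \SatE, and treats
second moments. The appendix holds the examples that call for the amendments,
followed by the proofs not given in the text.

\subsubsection*{Related Work.}
\emph{Mean payoffs of linear dynamical systems} are the closest precursor
of~\cite{bh}. For a rational matrix, a fixed rational initial vector and a
rational polynomial weight, Aghamov et al.~\cite[Theorem~10]{aghamov} decide
whether the average weight converges and compute its limit. They work with the
exponential-polynomial form of the partial sums, which we do not need. Removing
a root by passing from $u_k$ to $u_{k+1}-\lambda u_k$ is a classical device,
and it also appears in their Lemma~1.

\emph{Final-value formulas} express the limit of a convergent linear iteration
as a weighted sum of finitely many consecutive terms. They underlie minimal
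polynomial extrapolation~\cite{cabay} and finite-time
consensus~\cite{sundaram,yuan}, and our filter is an instance of this idea.
Here it is also used to test whether the limit exists, in the presence of
growth and oscillation. Time averages can alternatively be recovered from the
$z$-transform~\cite{gluskin}.

\emph{Boundedness of matrix powers} is characterized by a folklore condition on
the minimal polynomial: no root lies outside the unit circle, and those on it
are simple (see~\cite[Theorem~13]{berger}). Lemma~\ref{lem:filter} is a
relative of this condition for a single sequence, and we do not claim it as a
new fact about recurrences. Our contribution is its short proof and its use
for the theorem of~\cite{bh}. The link between Jordan blocks and interpolation
is standard in the theory of matrix functions~\cite[Chapter~1]{higham}.

\section{Background}\label{sec:background}

\subsubsection*{Notation.}
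Sequences $u=(u_k)_{k\ge0}$ take values in $\CC^n$, and we identify a vector
with the corresponding constant sequence. The shift $\sigma$ is given by
$(\sigma u)_k=u_{k+1}$. A polynomial $f(t)=\sum_j f_jt^j$ thus acts on
sequences by $(f(\sigma)u)_k=\sum_j f_ju_{k+j}$, and any two such operators
commute. We say that $u$ has \emph{Ces\`aro limit} $\ell$ if
$(u_0+\dots+u_{k-1})/k\to\ell$. The symbol $\otimes$ stands for the Kronecker
product, $e_\theta$ for a unit vector of $\RR^m$, and $\rho$ for the spectral
radius.

\subsubsection*{MJLSs.}
An MJLS $\Jsys$ consists of a stochastic matrix $P\in\RR^{m\times m}$ and
matrices $A_1,\dots,A_m\in\RR^{n\times n}$. Its states are the pairs
$(x,\theta)\in S_\Jsys=\RR^n\times\{1,\dots,m\}$. The mode $\theta(k)$ is a
Markov chain with transition matrix $P$, and $x(k+1)=A_{\theta(k)}x(k)$. Put
$d=mn$ and
\[
  \Bop=(P\tp\otimes I_n)\operatorname{blkdiag}(A_1,\dots,A_m),
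  \qquad
  C=\begin{bmatrix}I_n&\cdots&I_n\end{bmatrix}\in\RR^{n\times d}.
\]
Fix an initial state $(x,\theta)$ and let
$q_j(k)=\EE[x(k)\mathbf{1}_{\theta(k)=j}]$. The Markov property gives
$q_j(k+1)=\sum_iP(i,j)A_iq_i(k)$, so $\Bop$ advances the stacked vector of the
$q_j$ by one step~\cite{costa}. Adding up its blocks, we get the first moments
\begin{equation}\label{eq:moment}
  y_k:=\EE_{(x,\theta)}[x(k)]=C\Bop^kz,
  \qquad\text{where } z=e_\theta\otimes x.
\end{equation}
The letters $y$ and $z$ keep this meaning whenever a state is under discussion.

\begin{example}\label{ex:running}
Our running example has $m=3$, $n=2$ and
\[
  P=\begin{bmatrix}0&\frac12&\frac12\\0&1&0\\0&0&1\end{bmatrix},\quad
  A_1=I_2,\quad
  A_2=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
  A_3=\begin{bmatrix}1&-1\\0&1\end{bmatrix}.
\]
From mode~1, the system commits to one of two opposite shears. Their effects
cancel in expectation, so $y_k=x$ for all $k$.
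\end{example}

\subsubsection*{Long-Run Propositions.}
For $\Pi\subseteq\RR^n$, the set $\Sat(\Eop{\Pi})$ consists of the states for
which $y$ has a Ces\`aro limit and this limit belongs to $\Pi$. For
$\Xi\subseteq\RR^{n(n+1)/2}$, the set $\Sat(\Vop{\Xi})$ consists of the states
for which $\EE_{(x,\theta)}[x(k)x(k)\tp]$ has a Ces\`aro limit whose lower
triangle, listed as a vector, belongs to $\Xi$. In~\cite{bh}, both targets are
convex polytopes. We allow arbitrary sets.

\section{Model Checking Long-Run Moments}\label{sec:mc}

\subsubsection*{Filtering a Recurrence.}
Let $\chi$ be the characteristic polynomial of $\Bop$, and let $\mu(\lambda)$
be the multiplicity of its root $\lambda$. We discard the root $1$ and the
roots outside the unit circle, keep the other roots on the circle once, and
keep those inside in full:
\begin{equation}\label{eq:g}
  g(t)=\prod_{|\lambda|<1}\Bigl(\frac{t-\lambda}{1-\lambda}\Bigr)^{\mu(\lambda)}
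  \prod_{|\lambda|=1,\ \lambda\ne1}\frac{t-\lambda}{1-\lambda}.
\end{equation}
Both products run over distinct roots of $\chi$. We have $g(1)=1$, and $g$ is
real because non-real roots come in conjugate pairs.

\begin{lemma}\label{lem:filter}
A sequence $y$ with $\chi(\sigma)y=0$ has Ces\`aro limit $\ell$ if and only if
$g(\sigma)y=\ell$.
\end{lemma}

In one direction, sublinear growth reduces the recurrence
$(\sigma-1)\chi(\sigma)y=0$ to $(\sigma-1)g(\sigma)y=0$. In the other, every
sequence annihilated by $g(\sigma)$ has bounded partial sums. The proof is in
Appendix~\ref{app:proofs}.

\begin{example}
For $\chi=(t-2)(t-1)(t+1)^2$ we get $g=(t+1)/2$. This filter sends
$a2^k+b+(c+c'k)(-1)^k$ to $\frac32a2^k+b-\frac12c'(-1)^k$. The Ces\`aro limit
therefore exists just when $a=c'=0$, and then it equals $b$.
\end{example}

\subsubsection*{$\Sat(\Eop{\Pi})$.}
Let $G=g(\Bop)$. By~\eqref{eq:moment} and the Cayley--Hamilton theorem, the
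first moments satisfy $\chi(\sigma)y=0$. The filtered sequence $w=g(\sigma)y$
is $w_k=C\Bop^kGz$, so Lemma~\ref{lem:filter} says that
\begin{equation}\label{eq:criterion}
  y\text{ has Ces\`aro limit }\ell
  \quad\Longleftrightarrow\quad
  C\Bop^kGz=\ell\ \text{ for all }k\ge0.
\end{equation}
The differences $w_{k+1}-w_k$ obey the same monic recurrence of order $d$.
They all vanish once the first $d$ of them do. This proves:

\begin{theorem}\label{thm:formula}
For every MJLS $\Jsys$ and every $\Pi\subseteq\RR^n$, with
$z=e_\theta\otimes x$,
\[
  \Sat(\Eop{\Pi})=
  \bigl\{(x,\theta)\in S_\Jsys \bigm|
  CGz=C\Bop Gz=\dots=C\Bop^dGz\in\Pi\bigr\}.
\]
\end{theorem}

Within each mode, the formula intersects a linear subspace with a linear
preimage of $\Pi$. For a convex polytope $\Pi$, the satisfaction set thus
consists of one convex, possibly unbounded, polyhedron per mode.

\begin{example}
In Example~\ref{ex:running}, $\chi=t^2(t-1)^4$ and $g=t^2$, so the test is
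whether $y_2,y_3,\dots$ is constant with value in $\Pi$. In mode~1 this means
$x\in\Pi$. In modes~2 and~3 we have $y_k=(x_1\pm kx_2,\,x_2)\tp$, so it means
$x\in\Pi$ and $x_2=0$.
\end{example}

\subsubsection*{Relation to \SatE.}
We recall Algorithm~1 of~\cite{bh} by stating when it includes a state
$(x,\theta)$ in its output $\SatE(\Pi)$.
\begin{enumerate}
\item If $\rho(\Bop)<1$, the state is accepted iff $0\in\Pi$.
\item Otherwise, if $\Bop$ has a basis of eigenvectors $v_j$ with eigenvalues
  $\lambda_j$, write $z=\sum_ja_jv_j$ with $a_j\in\CC$. The state is accepted
  iff $\sum_{\lambda_j=\lambda}a_jCv_j=0$ for each $|\lambda|>1$ and
  $\sum_{\lambda_j=1}a_jCv_j\in\Pi$.
\item Otherwise, take a Jordan decomposition $\Bop=MJM^{-1}$. Obtain $K$ from
  $J$ by filling, for every $r\ge0$, the $r$-th upper diagonal of each block of
  eigenvalue $\lambda$ with
  \[
    \kappa_{\lambda,r}=
    \begin{cases}
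      0&\text{if }|\lambda|<1,\\
      0&\text{if }|\lambda|=1,\ \lambda\ne1,\ r=0,\\
      1&\text{if }\lambda=1,\ r=0,\\
      \infty_{\lambda,r}&\text{otherwise.}
    \end{cases}
  \]
  The symbols $\infty_{\lambda,r}$ are independent indeterminates. The state is
  accepted iff all of them drop out of $CMKM^{-1}z$ and the result lies
  in~$\Pi$.
\end{enumerate}
This includes the two amendments announced above. The printed pseudocode takes
$a_j\in\RR$, and it attaches symbols to Jordan blocks, which makes a difference
when an eigenvalue has several blocks. Appendix~\ref{app:examples} shows that
each of these choices can lose satisfying states. Also, we let the third branch
range over $S_\Jsys$, where the pseudocode names a set defined only in the
second.

The matrix $K$ has a simple meaning. Giving numerical values to its symbols
produces precisely the matrices $h(J)$ in which $h$ is a multiple of $g$ with
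$h(1)=1$. Hence the symbolic test is criterion~\eqref{eq:criterion} in another
notation, and we obtain Theorem~5 of~\cite{bh} for the amended procedure.

\begin{theorem}\label{thm:sate}
For every MJLS $\Jsys$ and every $\Pi\subseteq\RR^n$, the procedure above
satisfies $\SatE(\Pi)=\Sat(\Eop{\Pi})$, whichever eigenbasis or Jordan basis it
uses.
\end{theorem}

\subsection{Adaptations for Model Checking $\Vop{\Xi}$}

Let $\Jsys'$ be the MJLS with transition matrix $P$ and state matrices
$A_i\otimes A_i$. Since $(A_ix)\otimes(A_ix)=(A_i\otimes A_i)(x\otimes x)$, the
continuous state of $\Jsys'$ started in $(x\otimes x,\theta)$ is
$x(k)\otimes x(k)$. This vector lists the entries of $x(k)x(k)\tp$, so second
moments of $\Jsys$ are first moments of $\Jsys'$. Let
$\Xi'\subseteq\RR^{n^2}$ be the set of vectorized matrices whose lower triangle
belongs to~$\Xi$.

\begin{corollary}
For every MJLS $\Jsys$ and every $\Xi\subseteq\RR^{n(n+1)/2}$, a state
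$(x,\theta)$ satisfies $\Vop{\Xi}$ if and only if $(x\otimes x,\theta)$
satisfies $\Eop{\Xi'}$ in $\Jsys'$. Thus Theorems~\ref{thm:formula}
and~\ref{thm:sate}, applied to $\Jsys'$, determine $\Sat(\Vop{\Xi})$.
\end{corollary}

For a convex polytope $\Xi$, the result is a finite system of quadratic
equations and inequalities in $x$ for each mode.

\subsection{Discussion on Realizability}

Theorem~\ref{thm:formula} requires the roots of $\chi$ and their position
relative to the unit circle. All else is matrix arithmetic. If the entries of
$P$ and the $A_i$ are rational, then the roots are algebraic numbers, on which
arithmetic and comparisons of moduli can be carried out exactly~\cite{bpr}. No
expression by radicals is needed. For a rational polytope $\Pi$, the constraints
defining $\Sat(\Eop{\Pi})$ are then exactly computable. Irrational coefficients
cannot be avoided in general: for a single mode with
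$A_1=\begin{bsmallmatrix}1&1\\1&0\end{bsmallmatrix}$ and $\Pi=\{0\}$, the
satisfaction set is the eigenline of $(1-\sqrt5)/2$. We make no claim about
running time.

\section{Conclusion}

We have shown that the long-run first moment of an MJLS exists exactly when one
fixed filter makes the moment sequence constant, and that this constant is the
limit. This gives one formula for the satisfaction set and a short correctness
proof for the amended procedure of Becker and Hermanns, for first and second
moments alike. The argument says nothing about the unbounded until operator of
their logic, which depends on the individual states visited and not on
averages.

\appendix
\section{Appendix}

\subsection{Example MJLSs}\label{app:examples}

These two examples explain the amendments to \SatE. The proofs do not use them.

\subsubsection*{Real Coefficients.}
Take one mode with $A_1=\begin{bsmallmatrix}0&-1\\1&0\end{bsmallmatrix}$, so
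that the second branch applies. As $A_1^2=-I_2$, every state has Ces\`aro limit
$0$. But $A_1$ has no real eigenvector. The real span of an eigenbasis is
therefore a real plane in $\CC^2$ other than $\RR^2$, and it meets $\RR^2$ in at
most a line. If $0\in\Pi$, real coefficients miss all states off this line.

\subsubsection*{Separate Symbols for Each Block.}
In Example~\ref{ex:running}, the eigenvalue $1$ has two blocks of size two.
Choose one Jordan chain inside mode~2 and the other inside mode~3, and give
them different symbols $\infty$ and $\infty'$. For $x=(0,1)\tp$ and $\theta=1$,
\[
  z=\bigl(x,\,-\tfrac12A_2^{-1}x,\,-\tfrac12A_3^{-1}x\bigr)
   +\bigl(0,\,\tfrac12A_2^{-1}x,\,\tfrac12A_3^{-1}x\bigr).
\]
The first summand lies in $\ker\Bop$ and contributes nothing. On the second,
$MKM^{-1}$ acts as $I_2+\infty(A_2-I_2)$ in mode~2 and as
$I_2+\infty'(A_3-I_2)$ in mode~3. Hence
$CMKM^{-1}z=\bigl(\tfrac12(\infty-\infty'),\,1\bigr)\tp$. The state is rejected
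for every $\Pi$, although its first moment is constantly $x$.

\subsection{Proofs}\label{app:proofs}

\noindent\textbf{Lemma~\ref{lem:filter}.}
\emph{A sequence $y$ with $\chi(\sigma)y=0$ has Ces\`aro limit $\ell$ if and
only if $g(\sigma)y=\ell$.}

\begin{proof}
Suppose that $y$ has Ces\`aro limit $\ell$. Its partial sums are $k\ell+o(k)$,
so $y_k=o(k)$, and $\sigma y$ has Ces\`aro limit $\ell$ too. For every
polynomial $f$, the sequence $u=f(\sigma)y$ is therefore $o(k)$ and has
Ces\`aro limit $f(1)\ell$. Two rules apply to any such~$u$:
\begin{itemize}
\item If $|\lambda|>1$ and $(\sigma-\lambda)u=0$, then $u=0$, because
  $u_k=\lambda^ku_0$.
\item If $|\lambda|=1$ and $(\sigma-\lambda)^2u=0$, then $(\sigma-\lambda)u=0$,
  because $u_k=\lambda^ku_0+k\lambda^{k-1}(u_1-\lambda u_0)$ forces
  $u_1=\lambda u_0$.
\end{itemize}
In the equation $(\sigma-1)\chi(\sigma)y=0$ we may thus delete, one at a time,
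each factor $\sigma-\lambda$ with $|\lambda|>1$ and each repetition of a factor
with $|\lambda|=1$. By~\eqref{eq:g}, this leaves $(\sigma-1)g(\sigma)y=0$. So
$g(\sigma)y$ is constant, and it equals its Ces\`aro limit $g(1)\ell=\ell$.

Conversely, if $g(\sigma)y=\ell$, then $g(\sigma)(y-\ell)=0$. It suffices to
show that the partial sums $s_k=u_0+\dots+u_{k-1}$ are bounded whenever
$f(\sigma)u=0$ for a monic divisor $f$ of $g$. We use induction on $\deg f$. If
$f=1$, then $u=0$. Otherwise, for each root $\lambda$ of $f$, the induction
hypothesis applies to $(\sigma-\lambda)u$, whose partial sums are
$s_{k+1}-\lambda s_k-u_0$. Hence there is a constant $c$ with
\[
  \|s_{k+1}-\lambda s_k\|\le c
  \qquad\text{for all $k$ and all roots $\lambda$ of $f$.}
\]
If some root has $|\lambda|<1$, this gives $\|s_k\|\le c/(1-|\lambda|)$. If
there are two roots $\lambda\ne\lambda'$, subtraction gives
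$\|s_k\|\le2c/|\lambda-\lambda'|$. If neither holds, then by~\eqref{eq:g} we
have $f=t-\lambda$ with $|\lambda|=1$ and $\lambda\ne1$, and
$s_k=u_0(1-\lambda^k)/(1-\lambda)$ is bounded. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:sate}.}
\emph{For every MJLS $\Jsys$ and every $\Pi\subseteq\RR^n$, the procedure of
Section~\ref{sec:mc} satisfies $\SatE(\Pi)=\Sat(\Eop{\Pi})$, whichever
eigenbasis or Jordan basis it uses.}

\begin{proof}
The test in the third branch makes sense for every $\Bop$, and the other two
are special cases of it. Indeed, $K=0$ if $\rho(\Bop)<1$, and for diagonal $J$,
\[
  CMKM^{-1}z=\sum_{\lambda_j=1}a_jCv_j
  +\sum_{|\lambda|>1}\infty_{\lambda,0}\sum_{\lambda_j=\lambda}a_jCv_j.
\]
So we only consider that test.

For $h\in\CC[t]$, Taylor's formula shows that $h(J)$ carries
$h^{(r)}(\lambda)/r!$ on the $r$-th upper diagonal of each block of eigenvalue
$\lambda$, and such a block has size at most $\mu(\lambda)$. Let $H$ be the set
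of multiples $h$ of $g$ with $h(1)=1$. By~\eqref{eq:g}, a polynomial $h$ belongs
to $H$ exactly if $h(1)=1$ and $h^{(r)}(\lambda)/r!=\kappa_{\lambda,r}$ for all
eigenvalues $\lambda$ and all $r<\mu(\lambda)$ for which $\kappa_{\lambda,r}$
is a number. The other Taylor coefficients with $r<\mu(\lambda)$ can be chosen
freely: by Hermite interpolation, any finite initial lists of Taylor
coefficients at finitely many distinct points are attained by some polynomial.
The matrices $h(J)$ with $h\in H$ are thus exactly those obtained from $K$ by
substituting complex numbers for the symbols.

Consequently, $CMKM^{-1}z$ is free of symbols and equal to $\ell$ if and only
if $Ch(\Bop)z=\ell$ for all $h\in H$. Since $g(1)=1$, the set $H$ consists of
the affine combinations of $g,tg,t^2g,\dots$, so the condition amounts to
$C\Bop^kGz=\ell$ for all $k\ge0$. By~\eqref{eq:criterion}, this says that $y$
has Ces\`aro limit $\ell$. Letting $\ell$ range over $\Pi$ completes the
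proof. \qed
\end{proof}

\end{document}
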